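# Secrecy Capacity of Multiple Access Wiretap Channels with Entangled Transmitters and Deterministic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semantically secure communication over a finite classical multiple access wiretap channel (MAC-WTC) whose $K$ transmitters share entanglement. When each transmitter reaches the receiver through its own deterministic link, entanglement cannot increase throughput, so any advantage is due to secrecy. For such links we prove single-letter capacity formulas, which optimize over quantum states of unbounded dimension. They give the secrecy sum capacity of every channel that is symmetric in the transmitters. They give the whole region if each message is decoded from its own link, or if the links are noiseless and the eavesdropper observes a noisy modular sum. For noiseless links and an eavesdropper with a connected confusability graph, entanglement beats common randomness in secrecy sum capacity if and only if full cooperation does. Over all MAC-WTCs whose ordinary sum capacity is unchanged by entanglement, the supremum of the multiplicative gain is exactly $2-1/K$. Finally, for two noiseless $m$-bit links and an inner-product eavesdropper, the secure fraction of the throughput tends to $3/4$ with common randomness and to $\cos^2(\pi/8)$ with entanglement.

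## I. Introduction

Transmitters that face a common eavesdropper have conflicting needs. They can hide more by correlating their inputs, but each must keep enough freedom to encode its own message. This conflict is absent from the single-user wiretap channel [1]. In a network, it gives shared entanglement a possible role in security.

The effect of entanglement on throughput has received much attention. Following Quek and Shor [2], Leditzky et al. [3] and Seshadri et al. [4] built multiple access channels (MACs) from nonlocal games and showed that entanglement raises their sum capacity. Pereg et al. [5] gave general bounds and a regularized formula. Yao and Jafar showed that, without channel state, the gain is at most a factor $K$ [6], and that non-signaling correlations can approach this factor [7].

For the classical MAC-WTC, achievable regions were given by Tekin and Yener [8] and Yassaee and Aref [9]. Wiese and Boche [10] treated encoders with common randomness (CR). ZivariFard and Wang [11] introduced the MAC-WTC with entangled transmitters. They gave an inner bound, a regularized expression, and a magic square channel on which entanglement beats CR. Their classical converse for that channel is the bound of [4], which ignores the eavesdropper, so the separation they prove is already present without secrecy. Their entangled converse is the bound given by a noiseless channel. They thus leave open whether entanglement helps secrecy itself, and what limits it when no perfect quantum strategy exists.

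In this work we answer both questions for channels with deterministic links. The governing quantity is $H(Y_k|E_{-k})$, the entropy of link $k$ given the *unmeasured* quantum systems of the other transmitters. We show that it bounds the rate of Transmitter $k$, and that all transmitters can attain these bounds simultaneously while preserving their joint input statistics. For symmetric channels, the secrecy sum capacity is then
$$\sup\ \min\Big\{\sum_k H(Y_k|E_{-k}),\ H(Y|Z)\Big\},$$
where the supremum is over a pure state and one measurement per transmitter. We also determine when entanglement helps on noiseless links, under a connectivity condition, and how much it can help when it gives no gain in throughput. Our inner-product example is, to our knowledge, the first MAC without state whose entangled capacity is determined and lies strictly between its classical and non-signaling values.

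Our achievability scheme combines random binning, in the style of Yassaee et al. [12], with Uhlmann's theorem. The latter step is a form of Winter's measurement compression [13]. See [14] for its derivation from randomness extraction and [15] for a distributed version. Min-entropy analogues of our entropies appear in the two-process extractors of Sandfuchs et al. [16]. The strict advantage is proved by tilting a product distribution, as Noorzad et al. [17] did for cooperating encoders. It uses the fact that a state with amplitudes $\sqrt{p(x)}$ can have little entanglement, as in Ambainis et al. [18].

Section II describes the model, Section III states the results, and Section IV gives two lemmas on output statistics. Section V concludes. The appendices contain the remaining proofs.

*Notation:* Alphabets and Hilbert space dimensions are finite, and logarithms are binary. $H$ denotes Shannon or von Neumann entropy, and $H_b$ is the binary entropy function. $\mathbb V$ is total variation distance or half the trace norm of a difference. The letter $u$ denotes a uniform distribution, and $\bot$ is an erasure. For $\mathcal S\subseteq[K]=\{1,\dots,K\}$, we write $R(\mathcal S)=\sum_{k\in\mathcal S}R_k$ and $Y_{\mathcal S}=(Y_k)_{k\in\mathcal S}$. The subscript $-k$ stands for $[K]\setminus\{k\}$. A quantity is *exponentially small* if it is at most $2^{-cn}$ for some $c>0$ and all large $n$.

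## II. Problem Statement for MAC-WTC

A MAC-WTC is a memoryless channel $W_{YZ|X}$ with input $X=(X_1,\dots,X_K)\in\mathcal X$, where $K\ge2$. The receiver observes $Y$ and the eavesdropper observes $Z$. For $K=2$, the next two definitions are those of [11], with local randomness absorbed into the encoders.

**Definition 1 (Codes).** An *entangled code* of length $n$ consists of $K$ message sets, a state on $E_1\cdots E_K$, a POVM on $E_k$ for each message $m_k$, and a decoder acting on $Y^n$. Transmitter $k$ sends its measurement outcome $X_k^n$.

In a *CR code*, the transmitters instead share a random variable $\Lambda$ of arbitrary finite size, unknown to the receiver and the eavesdropper. Each draws $X_k^n$ locally given $(m_k,\Lambda)$.

**Definition 2 (Secrecy Capacity).** Rates $(R_1,\dots,R_K)$ are achievable if there are codes of these rates whose average error probability tends to zero and for which $\max_{P_M}I(M;Z^n)\to0$, where $M=(M_1,\dots,M_K)$. The closures of the achievable sets are $\mathcal C_{\rm ET}$ and $\mathcal C_{\rm CR}$. Their largest sum rates are $\mathsf C_{\rm ET}$ and $\mathsf C_{\rm CR}$.

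We write $\mathsf C_0$ for the ordinary sum capacity of $W_{Y|X}$, with no secrecy constraint and no shared resource. The state $\sum_\lambda\sqrt{p(\lambda)}|\lambda\rangle^{\otimes K}$ produces $\Lambda$, so entangled codes may use CR freely.

**Definition 3 (Deterministic Links).** The channel has *deterministic links* if $Y=(Y_1,\dots,Y_K)$ with $Y_k=f_k(X_k)$. The eavesdropper's channel $W(z|x)$ is arbitrary.

- The links are *noiseless* if $Y=X$.
- The channel is *symmetric* if all transmitters have the same alphabet and link function, and for each permutation $\pi$ of the inputs there is a permutation $\pi'$ of $\mathcal Z$ with $W(\pi'z|\pi x)=W(z|x)$.
- $\mathcal C^{\rm sep}_{\rm ET}$ is the secrecy capacity region when each $M_k$ must be decoded from $Y_k^n$ alone.

**Definition 4 (Configurations).** A *configuration* consists of a finite random variable $V$ and, for each $v$, a pure state $\psi_v$ on $E_1\cdots E_K$ and POVMs $L_k(\cdot|v)$ with outcomes in $\mathcal X_k$. Measuring all systems and applying the channel defines $(V,X,Y,Z)$. We set
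$$h_k\triangleq H(Y_k|E_{-k},V),\tag{1}$$
evaluated on the state in which only $E_k$ has been measured.

A configuration is *plain* if $V$ is constant. It is *classical* if every $E_k$ is one-dimensional. In that case the inputs are independent given $V$, and $h_k=H(Y_k|V)$.

**Remark 1 (Absorbing $V$).** Every configuration can be made plain without changing $P_X$ or any $h_k$. Take the state $\sum_v\sqrt{p(v)}\,|v\rangle^{\otimes K}|\psi_v\rangle$, and let each transmitter read its copy of $v$ before measuring.

## III. Main Results for MAC-WTC with Entangled Transmitters

### A. Secrecy Capacity with Deterministic Links

All rates below are nonnegative.

**Theorem 1.** *Let the channel have deterministic links.*

*(a) $\mathcal C_{\rm ET}$ is contained in the closure of the union, over plain configurations, of the sets*
$$R_k\le h_k\quad(k\in[K]),\qquad R([K])\le H(Y|Z).\tag{2}$$

*(b) For every configuration, $\mathcal C_{\rm ET}$ contains the set*
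$$R_k\le h_k\quad(k\in[K]),\qquad R(\mathcal S)\le H(V,Y_{\mathcal S}|Z)-H(V|Y)\quad(\emptyset\ne\mathcal S\subseteq[K]).\tag{3}$$

*(c) Both statements hold for $\mathcal C_{\rm CR}$, with classical configurations in place of plain or general ones.*

The proof is in Appendix A. The bounds meet in the following cases, as shown in Appendix B.

**Theorem 2.** *Let the channel have deterministic links.*

*(a) For every eavesdropper, $\mathcal C^{\rm sep}_{\rm ET}$ is the closure of the union, over plain configurations, of the sets*
$$R_k\le H(Y_k|E_{-k})\quad(k\in[K]),\qquad R(\mathcal S)\le H(Y_{\mathcal S}|Z)\quad(\mathcal S\subseteq[K]).\tag{4}$$

*(b) If the channel is symmetric, then*
$$\mathsf C_{\rm ET}=\sup_{\psi,\,L_1,\dots,L_K}\min\Big\{\sum_{k}H(Y_k|E_{-k}),\ H(Y|Z)\Big\}.\tag{5}$$

*(c) Suppose the links are noiseless, every $\mathcal X_k$ is the same finite abelian group, and $W(z|x)$ depends on $x$ only through $x_1+\dots+x_K$. Then $\mathcal C_{\rm ET}$ equals the outer bound of Theorem 1(a).*

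No auxiliary variable in (4) or (5) represents a message. Each transmitter has one measurement, and its rate is limited by the part of the outcome that the others cannot predict.

**Remark 2 (Throughput).** The proof of $R_k\le h_k$ does not use secrecy. Without an eavesdropper, the capacity region is therefore the box $R_k\le\log|f_k(\mathcal X_k)|$, with or without entanglement.

**Remark 3 (Unbounded Dimension).** The dimension in (4) cannot be bounded. Slofstra [19] constructed a two-player game that finite-dimensional strategies win with probability arbitrarily close to one, but never equal to one. Let $X_k$ be a question–answer pair and let $Y_k$ be the question. Set $Z=\bot$ on a win and $Z=Y$ otherwise.

Uniform questions and nearly perfect strategies show that $(\log|\mathcal Y_1|,\log|\mathcal Y_2|)\in\mathcal C^{\rm sep}_{\rm ET}$. Suppose one configuration attained this point. Then $Y_k$ would be uniform and independent of $E_{-k}$. For each $y$, the operators $|\mathcal Y_k|L_k(y,\cdot)$, compressed to the support of $\psi_{E_k}$, would form a POVM. Since $H(Y|Z)=\log|\mathcal Y|$, these POVMs would win with certainty, which is impossible. By compactness, no fixed dimension suffices.

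**Remark 4 (Comparison with an Earlier Outer Bound).** The outer bound in [11, Theorem 3] includes $R_1\le I(U_1;Y|U_0,U_2)-I(U_1;Z|U_0,U_2)$, where $X_i$ comes from a measurement selected by $(U_0,U_i)$. We do not use it, because it can fail.

Take two noiseless $m$-bit links, with $Z=\bot$ if $X_1=0$ and $Z=X$ otherwise. Let $B=\mathbb 1\{X_1=0\}$. The difference above equals
$$I(U_1;X|Z,U_0,U_2)\le I(U_1;X_2,B|U_0,U_2)\le1,$$
since no-signaling gives $I(U_1;X_2|U_0,U_2)=0$. However, sending $(0,\Lambda)$ and then $(M_1\oplus\Lambda,0)$, with $\Lambda$ uniform, achieves $R_1=m/2$ with perfect secrecy.

### B. When Entanglement Helps

For noiseless links, fully cooperating transmitters have secrecy capacity $\mathsf C_{\rm FC}\triangleq\max_{P_X}H(X|Z)$ [1]. The eavesdropper's *confusability graph* joins $x,x'\in\mathcal X$ if $W(z|x)W(z|x')>0$ for some $z$. It is connected, for example, whenever some output is possible under every input.

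**Theorem 3.** *Let the links be noiseless. Then*
$$\mathsf C_{\rm CR}=\max_{p(v)\prod_kp(x_k|v)}\min\Big\{\sum_kH(X_k|V),\ H(X|Z)\Big\}.\tag{6}$$
*If the confusability graph is connected, then*
$$\mathsf C_{\rm ET}>\mathsf C_{\rm CR}\iff \mathsf C_{\rm FC}>\mathsf C_{\rm CR}.$$

Theorem 3 needs no symmetry and is proved in Appendix C. For $K=2$ and strong secrecy, the achievability of (6) follows from [10].

**Remark 5 (Binary Adder Eavesdropper).** Take two noiseless binary links, and let the eavesdropper see the integer sum $X_1+X_2$, erased with probability $\epsilon\in(0,1/5]$. Then $H(X|Z)$ is strictly concave in $P_X$. Its unique maximizer is doubly symmetric, with
$$\delta\triangleq\Pr(X_1=X_2)=(1+2^{1/\epsilon-1})^{-1}\le1/17.$$
Every classical configuration with this input law has
$$\sum_kH(X_k|V)\le H(X_1|X_2)+H(X_2|X_1)=2H_b(\delta)<1\le\mathsf C_{\rm FC}.$$
Hence $\mathsf C_{\rm CR}<\mathsf C_{\rm FC}$, and entanglement strictly increases the secrecy sum capacity of this channel.

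### C. The Largest Advantage Due to Secrecy

**Theorem 4.** *(a) Every $K$-user MAC-WTC with $\mathsf C_0>0$, whether or not it has deterministic links, satisfies*
$$\mathsf C_{\rm ET}\le\Big[1+\Big(1-\frac1K\Big)\frac{\mathsf C_{\rm ET}}{\mathsf C_0}\Big]\mathsf C_{\rm CR}.\tag{7}$$
*In particular, if entanglement does not increase the ordinary sum capacity, then $\mathsf C_{\rm ET}\le(2-1/K)\,\mathsf C_{\rm CR}$.*

*(b) For every $K\ge2$, there are channels with deterministic links for which $\mathsf C_{\rm ET}/\mathsf C_{\rm CR}$ is arbitrarily close to $2-1/K$.*

The proof is in Appendix D. With two transmitters, secrecy alone can thus give a gain approaching 50%, and never more.

### D. Example

*1) Channel Model:* Two transmitters have noiseless links with inputs in $\mathbb F_2^m$. The eavesdropper receives $Z=X$ if $X_1\cdot X_2=1$, and $Z=\bot$ otherwise. This channel is symmetric, and $\mathsf C_0=2m$.

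The transmitters would like a large bias $\rho\triangleq\mathbb E(-1)^{X_1\cdot X_2}$. The following lemma, proved in Appendix E, gives the cost of that bias in rate.

**Lemma 1.** *Every configuration for this channel satisfies*
$$h_1+h_2\le\big(1+\sqrt{1-\rho^2}\big)m+2.\tag{8}$$
*Every classical configuration satisfies*
$$h_1+h_2\le(2-\rho)m+4\log(m+1)+5.\tag{9}$$

*2) Main Result:*

**Theorem 5.** *For this channel, $\mathsf C_{\rm FC}\ge2m-1$, and*
$$2m\cos^2\tfrac\pi8-4\ \le\ \mathsf C_{\rm ET}\ \le\ 2m\cos^2\tfrac\pi8+2,$$
$$\tfrac32m-1\ \le\ \mathsf C_{\rm CR}\ \le\ \tfrac32m+2\log(m+1)+3.$$

*Proof.* Put $N=2^m$. There are $(N^2+N)/2$ orthogonal pairs, and the uniform distribution on them gives $\mathsf C_{\rm FC}\ge2m-1$.

For the converses, note that $H(X|Z)\le2m\Pr(Z=\bot)=(1+\rho)m$. Combine this with Theorem 1 and Lemma 1. The entangled bound follows from $\min\{\rho,\sqrt{1-\rho^2}\}\le1/\sqrt2$ and $1+1/\sqrt2=2\cos^2(\pi/8)$. The CR bound follows by averaging $(1+\rho)m$ with the right side of (9).

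For entangled achievability, let $a=\cos(\pi/8)$ and $b=\sin(\pi/8)$. Measure the state
$$|\psi\rangle=\frac{1}{\sqrt{N^2+2abN}}\sum_{x_1,x_2}\big(a+b(-1)^{x_1\cdot x_2}\big)|x_1\rangle|x_2\rangle$$
in the computational basis. Each pair has probability at most $2/N^2$, so $H(X_k)\ge m-1$.

The squared overlap of $\psi$ with the product of two uniform superpositions is $(aN+b)^2/(N^2+2abN)\ge a^2$. Each reduced state therefore has an eigenvalue at least $a^2$, and so has entropy at most $1+b^2m$. Hence
$$h_k\ge H(X_k)-H(E_{-k})\ge a^2m-2.$$
The orthogonal pairs are equiprobable, with total probability at least $(1+2ab)/2=a^2$. Thus $H(X|Z)\ge a^2(2m-1)$, and (5) gives the lower bound.

For CR achievability, use two modes with equal probability. In the first, the inputs are independent and uniform. In the second, $X_1$ is a common uniform string and $X_2$ is uniform on its orthogonal complement. Then $\sum_kH(X_k|V)\ge(3m-1)/2$, and concavity gives $H(X|Z)\ge\frac34(2m-1)$. Now apply (6). ∎

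**Remark 6 (Interpretations).** The limiting secure fractions $3/4$ and $\cos^2(\pi/8)$ are the classical and quantum values of the CHSH game [20], although the channel poses no questions to the transmitters.

The non-signaling value $1$ appears as well. With Popescu–Rohrlich boxes, holders of $w_1,w_2\in\mathbb F_2^{m-2}$ can obtain bits with $c_1\oplus c_2=w_1\cdot w_2$ [21]. The inputs $(w_1,1,c_1)$ and $(w_2,c_2,1)$ are then always orthogonal, which gives $2m-4$ perfectly secure bits. Our converse therefore cannot follow from no-signaling alone.

## IV. Output Statistics of MAC with Entangled Transmitters

Achievability rests on two lemmas, proved in Appendix F. The first says that if a function of a measurement outcome is secret from the other transmitters, then its owner can *choose* the value of that function.

**Lemma 2.** *Fix a configuration and functions $M_k=\varphi_k(V,X_k)$. Let $\omega^{(k)}$ be the state after only $E_k$ has been measured, and put*
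$$\epsilon_k=\mathbb V\big(\omega^{(k)}_{M_kVE_{-k}},\ u_{M_k}\otimes\omega^{(k)}_{VE_{-k}}\big).$$
*There are POVMs $L_k(\cdot|v,m_k)$ with the following property. Draw the $M_k$ uniformly, independently of each other and of $V$, and apply $L_k(\cdot|V,M_k)$ to $\psi_V$. The resulting law of $(V,M,X)$ is within $3\sum_k\sqrt{\epsilon_k}$ of the original law in total variation.*

The second is a variant of the binning lemma of [12].

**Lemma 3.** *Let $(T_1^n,\dots,T_K^n,Z^n)$ be i.i.d. across the $n$ positions, and let $F$ be a function of $(T_1^n,\dots,T_K^n)$ with at most $2^{nR_0}$ values. Let $M_k=\varphi_k(T_k^n)$, where the $\varphi_k$ are independent uniformly random functions into sets of size $N_k\le2^{nR_k}$. If*
$$R_0+R(\mathcal S)<H(T_{\mathcal S}|Z)\quad\text{for all nonempty }\mathcal S,$$
*then $\mathbb E\,\mathbb V(P_{MFZ^n},\,u_M\times P_{FZ^n})$ is exponentially small, uniformly in the choice of $F$.*

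We also use the following known form of privacy amplification [22]. Let $\omega_{TB}$ be a classical–quantum state, and let $R<H(T|B)$. For a uniformly random function $\varphi$ from $\mathcal T^n$ into a set of size at most $2^{nR}$,
$$\mathbb E\,\mathbb V\big(\omega_{\varphi(T^n)B^n},\ u\otimes\omega_B^{\otimes n}\big)\ \text{ is exponentially small.}\tag{10}$$

## V. Conclusion

Entanglement can improve secrecy on channels where it does nothing for throughput, by a factor whose supremum is $2-1/K$. For deterministic links, the entropies $H(Y_k|E_{-k})$ give single-letter capacities in the three cases of Theorem 2. We have not determined the capacity under joint decoding for a general asymmetric eavesdropper, or the capacity for noisy links.

## Appendix A: Proof of Theorem 1

### A. Converse

Consider an entangled code with independent uniform messages. We may assume that its state $\Psi$ is pure, by giving a purifying system to Transmitter 1.

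Let Transmitter $k$ measure first. Then $M_k$ is independent of $E_{-k}$. The other transmitters produce $Y^n_{-k}$ from $E_{-k}$ by an operation that does not depend on $M_k$. Fano's inequality, data processing and strong subadditivity give
$$nR_k-o(n)\le I(M_k;Y_k^n,E_{-k})=I(M_k;Y_k^n|E_{-k})\le H(Y_k^n|E_{-k})\le\sum_{t=1}^nH(Y_{k,t}|E_{-k}).\tag{11}$$
If $M_{\mathcal S}$ is decodable from $Y^n_{\mathcal S}$, then secrecy and Fano's inequality give
$$nR(\mathcal S)\le H(M_{\mathcal S}|Z^n)+o(n)\le H(Y^n_{\mathcal S}|Z^n)+o(n)\le\sum_{t=1}^nH(Y_{\mathcal S,t}|Z_t)+o(n).\tag{12}$$
This always applies to $\mathcal S=[K]$.

Let $V$ be uniform on $[n]$, and put $\psi_t=\Psi$. Let $L_k(\cdot|t)$ be the marginal of the encoding POVM at position $t$, averaged over $m_k$. Because the messages are independent, this configuration reproduces the joint law of the inputs at position $V$.

The right side of (11) equals $nh_k$, and the sum in (12) is at most $nH(Y_{\mathcal S}|Z)$. Remark 1 now proves (a).

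For a CR code, replace $E_{-k}$ by $\Lambda$ in (11), and let $V$ consist of $\Lambda$ and the position. The inputs are independent given $V$, so the configuration is classical.

### B. Random Code Generation

A transmitter with $R_k=0$ has a single message and simply performs the measurement of the configuration. We apply (10) and Lemma 3 only to the remaining transmitters. After scaling their rates down slightly, there is $R_0>H(V|Y)$ such that
$$R_k<h_k,\qquad R_0+R(\mathcal S)<H(V,Y_{\mathcal S}|Z)$$
for each of them and each nonempty set of them.

In the *ideal experiment*, we run $n$ independent copies of the configuration. We then compute
$$F=\varphi_0(V^n)\in\{0,1\}^{\lfloor nR_0\rfloor},\qquad M_k=\varphi_k(V^n,Y_k^n)\in\{0,1\}^{\lfloor nR_k\rfloor},$$
using independent uniformly random functions. The following quantities have exponentially small expectations.

1. The probability of error in recovering $V^n$ from $(F,Y^n)$. This is Slepian–Wolf binning at rate $R_0>H(V|Y)$.
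2. The distance $\mathbb V(P_{MFZ^n},u_M\times P_{FZ^n})$, by Lemma 3 with $T_k=(V,Y_k)$.
3. Each $\epsilon_k$ of Lemma 2 for the $n$-fold configuration, by (10) with $T=(V,Y_k)$ and $B=(V,E_{-k})$.

Fix functions for which all of them are exponentially small.

### C. Encoding and Decoding

The transmitters share $V^n$ and the state $\bigotimes_t\psi_{V_t}$. They encode with the POVMs of Lemma 2. A receiver that knows $F$ estimates $V^n$ and evaluates each $\varphi_k$.

Let $Q_f$ be the ideal law of $Z^n$ given $F=f$. For the actual scheme, define
$$d(f,m)=\Pr(\text{error}\mid f,m)+\mathbb V(P_{Z^n|f,m},Q_f)\in[0,2].$$
In this scheme $M$ is uniform and independent of $F$, and $F$ has its ideal law. By Lemma 2 and items 1–3, $\mathbb E\,d(F,M)$ is exponentially small.

Fix $f$ such that $\bar d=\mathbb E\,d(f,M)$ is exponentially small. Let the transmitters draw $V^n$ from its conditional law given $F=f$. The receiver now needs no side information. For a classical configuration, this is a CR code.

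### D. Security Analysis

It remains to pass from an average guarantee to a guarantee for every message. Fix a small $\delta>0$, and put $J=2^{\lfloor n\delta\rfloor}$. Write each old message of an active transmitter as a pair whose second entry lies in $[J]$.

Choose independent uniform bit strings $b_k(s)$ for $s\in[J]$, and make them part of the code. To send a new message $w_k$, Transmitter $k$ draws $s_k$ uniformly and sends the old message $(w_k\oplus b_k(s_k),s_k)$.

Let $D(w)$ be the average of $d(f,\cdot)$ over the local choices $s_k$. Over the random strings, $D(w)$ has mean $\bar d$. Changing one string changes it by at most $2/J$. McDiarmid's inequality gives
$$\Pr\big(D(w)>\bar d+J^{-1/4}\big)\le\exp\big(-\sqrt J/(2K)\big).$$
There are only exponentially many $w$. Some choice of strings therefore gives $D(w)\le\epsilon_n\triangleq\bar d+J^{-1/4}$ for every $w$.

By convexity, each $w$ has error probability at most $\epsilon_n$ and satisfies $\mathbb V(P_{Z^n|w},Q_f)\le\epsilon_n$. By continuity of entropy, the leakage under any message distribution is at most $2\epsilon_nn\log|\mathcal Z|+2H_b(\epsilon_n)$, which tends to zero. Letting $\delta\to0$ completes the proof. ∎

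## Appendix B: Proof of Theorem 2

(a) Under separate decoding, (12) holds for every $\mathcal S$, which gives the converse. For constant $V$, (3) becomes (4), and the decoder of Appendix A recovers message $k$ from $Y_k^n$ alone.

(b) The converse is Theorem 1(a). Given a plain configuration, permute the roles of the transmitters uniformly at random, and absorb the permutation by Remark 1. Each $h_k$ becomes $\frac1K\sum_jh_j$. Since $H(Y|Z)$ is concave in $P_X$ and invariant under permutations, it does not decrease.

Now $H(Y_{\mathcal S}|Z)$ depends only on $|\mathcal S|$. By submodularity it is concave in $|\mathcal S|$, so it is at least $\frac{|\mathcal S|}KH(Y|Z)$. The equal rates $R_k=\frac1K\min\{\sum_jh_j,H(Y|Z)\}$ therefore satisfy (4).

(c) Call the group $\mathcal G$, and take a plain configuration. Add to its outcomes a common mask, uniform among the $K$-tuples with sum zero, and absorb the mask by Remark 1. This leaves each $h_k$ unchanged and does not decrease $H(X|Z)$.

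For a proper subset $\mathcal S$, the masked $X_{\mathcal S}$ is uniform and independent of $Z$. Thus $H(X_{\mathcal S}|Z)=|\mathcal S|\log|\mathcal G|\ge\sum_{k\in\mathcal S}h_k$, and (2) implies (4). ∎

## Appendix C: Proof of Theorem 3

### A. An Achievable Sum Rate

Write $\Phi(p)=H(X|Z)$ for input law $p$. This function is continuous and concave. For any configuration, let
$$g_k=H(X_k|V),\qquad G=\sum_kg_k,\qquad r_k=H(X_k|Z,V,X_1,\dots,X_{k-1}).$$
Then $r_k\le g_k$. Since $V-X-Z$ is a Markov chain, $\kappa\triangleq H(V|Z)-H(V|X)$ is nonnegative, and $\kappa+\sum_kr_k=\Phi(P_X)$.

We can therefore choose $a_k\in[r_k,g_k]$ with $\sum_ka_k=\min\{G,\Phi(P_X)\}$. For every nonempty $\mathcal S$,
$$\sum_{k\in\mathcal S}a_k\le\kappa+\sum_{k\in\mathcal S}r_k\le\kappa+H(X_{\mathcal S}|Z,V)=H(V,X_{\mathcal S}|Z)-H(V|X).$$
The rates $R_k=\min\{a_k,h_k\}$ satisfy (3), and $R_k\ge a_k-(g_k-h_k)$. Hence
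$$\mathsf C_{\rm ET}\ge\min\{G,\Phi(P_X)\}-\sum_kI(X_k;E_{-k}|V).\tag{13}$$
For a classical configuration the last sum vanishes and a CR code suffices. Together with the converse in Theorem 1(c), this proves (6).

The maximum in (6) is attained. Indeed, the pairs $(P_X,G)$ of classical configurations form a compact set $\mathcal A$, namely the convex hull of the points $(\pi,H(\pi))$ with $\pi$ a product distribution.

### B. Structure of the Classical Optimum

Theorem 1(a) gives $\mathsf C_{\rm ET}\le\mathsf C_{\rm FC}$, which proves one implication. For the other, suppose that $c\triangleq\mathsf C_{\rm CR}<\mathsf C_{\rm FC}$.

The set of pairs dominated by $(G',\Phi(p'))$ for some $(p',G')\in\mathcal A$ is convex, and it misses $(c,\infty)^2$. By separation, there is $\theta\in[0,1]$ with
$$\theta G'+(1-\theta)\Phi(p')\le c\qquad\text{for all }(p',G')\in\mathcal A.\tag{14}$$
Since $c<\mathsf C_{\rm FC}\le\log|\mathcal X|$, we have $0<\theta<1$.

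Take a maximizer of (6), with input law $p=\sum_vp(v)\pi_v$ and all $p(v)>0$. By (14), it has $G=\Phi(p)=c$.

*The law $p$ has full support.* Otherwise, connectivity gives $x_0$ and $z$ with $p(x_0)=0$, $W(z|x_0)>0$ and $P_Z(z)>0$. Each output contributes to $\Phi$ a term $\sum_x\alpha_x\log(\sum_{x'}\alpha_{x'}/\alpha_x)$, where the $\alpha_x$ are the joint probabilities with that output. This term is homogeneous and nondecreasing in each $\alpha_x$. With $\beta=\eta W(z|x_0)/|\mathcal X|$, it follows that
$$\Phi\big((1-\eta)p+\eta u\big)\ge(1-\eta)\Phi(p)+\beta\log\frac{(1-\eta)P_Z(z)}{\beta}.$$
The right side exceeds $c$ for small $\eta>0$. Mixing in the uniform product distribution does not decrease $G$, so this contradicts (14).

*Each $\pi_v$ has full support.* The function $\Phi$ is smooth near $p$, with gradient
$$\ell(x)=-\sum_zW(z|x)\log p(x|z),\qquad\langle p,\ell\rangle=\Phi(p).$$
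Mix a product distribution $\pi$ into the maximizer and differentiate (14). This gives
$$\Gamma(\pi)\triangleq\theta H(\pi)+(1-\theta)\langle\pi,\ell\rangle\le c.$$
The average of $\Gamma(\pi_v)$ is $c$, so every $\pi_v$ maximizes $\Gamma$ among product distributions. Since $\theta>0$ and $\ell$ is finite, each factor of $\pi_v$ has full support.

*The function $\ell$ is not of the form $\sum_k\ell_k(x_k)$.* If it were, $\Gamma$ would be a sum of strictly concave functions of the factors, and all $\pi_v$ would equal $p$. Then $H(X)=G=H(X|Z)$. Since $p$ has full support, $W(z|x)$ would not depend on $x$. This would give $c=\log|\mathcal X|$, a contradiction.

### C. An Entangled Perturbation

Let $\Delta\neq0$ be the component of $\ell$ orthogonal to all functions of the form $\sum_k\ell_k(x_k)$. Every single-transmitter marginal of $\Delta$ vanishes, and $\langle\Delta,\ell\rangle=\|\Delta\|^2$.

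Fix one $v$. For small $\epsilon>0$, replace $\pi_v$ by a computational-basis measurement of
$$|\psi_\epsilon\rangle=\sum_x\sqrt{\pi_v(x)+\epsilon\Delta(x)}\;|x_1\rangle\cdots|x_K\rangle.$$
The single-transmitter marginals do not change, so $G=c$. The value of $\Phi$ becomes $c+a\epsilon+O(\epsilon^2)$, where $a=p(v)\|\Delta\|^2>0$.

The state $\psi_0$ is a product state, and $\langle\psi_0|\psi_\epsilon\rangle=1-O(\epsilon^2)$. Each one-party reduced state of $\psi_\epsilon$ thus has an eigenvalue $1-O(\epsilon^2)$. Consequently
$$I(X_k;E_{-k}|V=v)\le H(E_{-k})_{\psi_\epsilon}=H(E_k)_{\psi_\epsilon}=O\big(\epsilon^2\log(1/\epsilon)\big).$$

Finally, mix in the uniform product distribution with weight $\lambda\epsilon$, where $\lambda>0$ and $\lambda c<a$. Then $G=c+\lambda\epsilon(\log|\mathcal X|-c)$, and concavity gives $\Phi\ge c+(a-\lambda c)\epsilon-O(\epsilon^2)$.

Both terms of the minimum in (13) now exceed $c$ by a positive multiple of $\epsilon$, while the subtracted sum is $o(\epsilon)$. Hence $\mathsf C_{\rm ET}>c$. ∎

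## Appendix D: Proof of Theorem 4

### A. Upper Bound

Take entangled codes with sum rate $R$, and assume without loss of generality that $R_1\ge R/K$. We may take the messages to be bit strings. Indeed, discarding at most half of each message set multiplies the error probability by at most $2^K$ and preserves secrecy.

We construct a CR code in two phases. The reuse of secure transmissions as keys is a familiar device; see, for example, [23].

In the first phase, the CR consists of uniform messages $M_{-1}$ and the inputs $X^n_{-1}$, drawn from their joint law under the entangled code. By no-signaling, this law does not depend on $m_1$. Transmitter 1 draws $X_1^n$ from its conditional law given $(m_1,M_{-1},X^n_{-1})$. This reproduces the entangled code exactly. The receiver learns $M_1$, and it also learns a key $M_{-1}$ known to all transmitters.

In the second phase, the transmitters encrypt new messages $M'$ with disjoint parts of this key. They send the ciphertext $C$ using an ordinary MAC code with sum rate close to $\mathsf C_0$.

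Under any law of $(M_1,M')$, the ciphertext is independent of $(M_1,M')$. The output of the second phase depends only on $C$. The total leakage is therefore at most
$$I(M_1,M';Z^n,C)=I(M_1,M';Z^n|C)\le I(M_1,M_{-1};Z^n)\to0.$$
The sum rate approaches
$$\frac{R}{1+(R-R_1)/\mathsf C_0}\ge\frac{R}{1+(1-1/K)R/\mathsf C_0}.$$
Letting $R\to\mathsf C_{\rm ET}$ proves (7). If entanglement does not increase the ordinary sum capacity, then $\mathsf C_{\rm ET}\le\mathsf C_0$, which gives the factor $2-1/K$.

### B. Tightness

The magic square game has three questions per player and answers in $\{0,1\}^3$. It has a perfect quantum strategy and no perfect deterministic strategy [24].

Put $N=2^m$. Let $\mathcal T$ consist of all $t=(j,k,\alpha,\beta)$ with $1\le j<k\le K$ and $\alpha,\beta:[N]\to[3]$. An input of Transmitter $k$ is $x_k=(y_k,a_k)$, where $y_k\in[N]$ and $a_k:\mathcal T\to\{0,1\}^3$. Its link delivers $y_k$.

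Call $x$ *winning* if, for every $t=(j,k,\alpha,\beta)$, the answers $a_j(t),a_k(t)$ win the game on questions $\alpha(y_j),\beta(y_k)$. Set $Z=\bot$ for winning inputs and $Z=Y$ otherwise. Using one copy of the quantum strategy for each $t$ gives $\mathsf C_{\rm ET}=Km$.

For CR we use a forbidden-subgraph count, similar in spirit to that of [7]. Consider independent inputs that win with probability $w$. Put $s=\sqrt m$. Call $y$ *light* for Transmitter $k$ if $\Pr(Y_k=y)\le2^{-s}$, and *heavy* otherwise.

Fix $j<k$. Let $A(x_j,x_k)$ indicate that both symbols are light and that all games between $j$ and $k$ are won. Take three independent copies of each input. Two applications of Jensen's inequality give
$$(\mathbb EA)^9\le\mathbb E\prod_{i,i'\in[3]}A\big(X_j^{(i)},X_k^{(i')}\big).$$
Suppose the product is one and the three link symbols on each side are distinct. Some $\alpha,\beta$ map them to $1,2,3$, and the corresponding answers form a perfect deterministic strategy. This is impossible.

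So the product can equal one only if two light symbols on the same side coincide. That has probability at most $6\cdot2^{-s}$. Thus $\mathbb EA\le\zeta\triangleq(6\cdot2^{-s})^{1/9}$.

It follows that at least $K-1$ symbols are heavy with probability at least $w-K^2\zeta$. Each transmitter has at most $2^s$ heavy symbols, so $H(Y_k)\le1+s+m\Pr(Y_k\text{ is light})$. Hence
$$\sum_kH(Y_k)\le\big(K-(K-1)w\big)m+K(1+s)+K^3m\zeta.$$
The last two terms are $o(m)$, uniformly in the input law. The bound is affine in $w$, so it also holds for $\sum_kH(Y_k|V)$ in every classical configuration.

We also have $H(Y|Z)\le wKm$. Theorem 1(c) now gives
$$\mathsf C_{\rm CR}\le m\max_w\min\{K-(K-1)w,\ Kw\}+o(m)=\frac{K^2}{2K-1}\,m+o(m).$$
Together with part (a), this shows that $\mathsf C_{\rm ET}/\mathsf C_{\rm CR}\to2-1/K$. ∎

## Appendix E: Proof of Lemma 1

### A. Entangled Configurations

By Remark 1 and Naimark's theorem, we may assume a plain configuration with projective measurements $\{P_x\}$ on $E_1$ and $\{Q_y\}$ on $E_2$. The local isometries involved do not change $h_1$, $h_2$ or $\rho$.

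For $t\in\mathbb F_2^m$, define unitaries $D_t=\sum_x(-1)^{t\cdot x}P_x$, which satisfy $D_tD_{t'}=D_{t+t'}$. Put
$$|\psi'\rangle=\sum_y(D_y\otimes Q_y)|\psi\rangle.$$
This is a unit vector, and $\langle\psi|\psi'\rangle=\rho$.

Let $\sigma_y=\mathrm{Tr}_{E_2}[(\mathbb 1\otimes Q_y)\psi]$, and define
$$\sigma=\sum_y\sigma_y,\qquad\sigma'=\sum_yD_y\sigma_yD_y,\qquad\bar\sigma=\sum_xP_x\sigma P_x=2^{-m}\sum_tD_t\sigma D_t.$$
Write $H(A)=-\mathrm{Tr}\,A\log A$ for any positive operator $A$. The two marginals of $(P_x\otimes\mathbb 1)|\psi\rangle$ have the same nonzero spectrum, so $h_1=H(\bar\sigma)-H(\sigma)$. On the state $\psi'$,
$$h_2'\triangleq H(X_2|E_1)_{\psi'}=\sum_yH(\sigma_y)-H(\sigma').$$

Now consider the state
$$\tau_{TT'E_1}=2^{-m}\sum_{t,y}|t\rangle\langle t|\otimes|t+y\rangle\langle t+y|\otimes D_t\sigma_yD_t.$$
Given $T=t$, the system $E_1$ is in the state $D_t\sigma D_t$. Given $T'=t'$, it is in the state $D_{t'}\sigma'D_{t'}$. Therefore
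$$H(TE_1)=m+H(\sigma),\qquad H(T'E_1)=m+H(\sigma'),$$
$$H(E_1)=H(\bar\sigma),\qquad H(TT'E_1)=m+\sum_yH(\sigma_y).$$
Strong subadditivity, $H(TT'E_1)+H(E_1)\le H(TE_1)+H(T'E_1)$, becomes
$$h_1+h_2'\le m.\tag{15}$$

We have $\mathbb V(\psi,\psi')=\sqrt{1-\rho^2}\triangleq\epsilon$. By [25, Lemma 2], two classical–quantum states on $X_2E_1$ at distance at most $\epsilon$ have values of $H(X_2|E_1)$ that differ by at most
$$\epsilon m+(1+\epsilon)H_b\Big(\frac{\epsilon}{1+\epsilon}\Big)\le\epsilon m+2.$$
Thus $h_2\le h_2'+\epsilon m+2$, and (15) gives (8).

### B. Classical Configurations

Since (9) is affine in $\rho$, it suffices to treat independent inputs with laws $p_1,p_2$. Give $x$ the level $i_k(x)=\max\{0,\lceil m+\log p_k(x)\rceil\}\in\{0,\dots,m\}$.

Because $r\log(1/r)<1$ on $(0,1]$, the negative part of $m+\log p_k(X_k)$ has mean at most one. Hence $\mathbb E\,i_k(X_k)\le m-H(X_k)+2$.

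Let $\alpha_i$ and $\beta_j$ be the probabilities of levels $i$ and $j$ for the two inputs. As in [26], we use the fact that the matrix $((-1)^{x\cdot y})$ has norm $2^{m/2}$. The level pair $(i,j)$ therefore contributes at most $\sqrt{\alpha_i\beta_j}\,2^{(i+j-m)/2}$ to $\rho$.

Put $\nu=4\log(m+1)$. Since $\sum_{i,j}\sqrt{\alpha_i\beta_j}\le m+1$, the pairs with $i+j\le m-\nu$ contribute at most $1/(m+1)$ in total. The other pairs contribute at most their probability. Thus
$$\rho m\le1+m\Pr(i_1+i_2>m-\nu)\le1+\nu+\mathbb E(i_1+i_2)\le2m-H(X_1)-H(X_2)+\nu+5.$$
This is (9). ∎

## Appendix F: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

Fix $k$, and write
$$\omega^{(k)}=\sum_{v,m}p(v)p(m|v)\,|v,m\rangle\langle v,m|\otimes\omega^{v,m}_{X_kE_{-k}}.$$
Choose $\omega^{v,m}$ to be any classical–quantum state when $p(m|v)=0$. Replacing $p(m|v)$ by the uniform law changes $\omega^{(k)}$ by at most $\epsilon_k$.

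Put $\delta_{v,m}=\mathbb V(\omega^{v,m}_{E_{-k}},(\psi_v)_{E_{-k}})$. By the triangle inequality, its mean under $p(v)u(m)$ is at most $2\epsilon_k$.

Purify $\omega^{v,m}$ with a sufficiently large system $B$. Uhlmann's theorem and the Fuchs–van de Graaf inequalities give an isometry $U:E_k\to X_kB$ that takes $\psi_v$ to within $\sqrt{2\delta_{v,m}}$ of this purification. Define
$$L_k(x|v,m)=U^\dagger\big(|x\rangle\langle x|\otimes\mathbb 1_B\big)U.$$
Draw $M_k$ uniformly and apply this POVM. By Jensen's inequality, the resulting state on $VM_kX_kE_{-k}$ is within $\epsilon_k+2\sqrt{\epsilon_k}\le3\sqrt{\epsilon_k}$ of $\omega^{(k)}$.

Now replace the operations of the transmitters one at a time. At step $k$, we may let Transmitter $k$ act first. The other operations, whether already replaced or not, form a fixed channel on $VE_{-k}$. That step therefore changes the law of $(V,M,X)$ by at most $3\sqrt{\epsilon_k}$. Summing over $k$ proves the lemma. ∎

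### B. Proof of Lemma 3

Choose $\delta>0$ with $R_0+R(\mathcal S)+3\delta\le H(T_{\mathcal S}|Z)$ for all nonempty $\mathcal S$. Put $N_{\mathcal S}=\prod_{k\in\mathcal S}N_k$ and $N=N_{[K]}$. Write $t$ for a tuple of source sequences, and $j=(f,z^n)$.

Call $(t,j)$ *good* if $p(t_{\mathcal S}|j)\le2^{-n\delta}/N_{\mathcal S}$ for every nonempty $\mathcal S$. We have
$$p(t_{\mathcal S}|j)\le\frac{p(t_{\mathcal S}|z^n)}{p(f|z^n)}.$$
By Hoeffding's inequality, the numerator exceeds $2^{-n(H(T_{\mathcal S}|Z)-\delta)}$ with exponentially small probability. The denominator is below $2^{-n(R_0+\delta)}$ with probability at most $2^{-n\delta}$. The probability $\beta_n$ of a pair that is not good is therefore exponentially small.

Fix $j$ and $m$, and set
$$Q(m)=\sum_{t:\,(t,j)\text{ good}}p(t|j)\,\mathbb 1\{\varphi_k(t_k)=m_k\text{ for all }k\}.$$
Its mean does not depend on $m$. If two tuples differ in every component, their indicators are independent. If they agree exactly on a nonempty set $\mathcal S$, the product of their indicators has mean $N_{\mathcal S}/N^2$. Such pairs have total weight at most $2^{-n\delta}/N_{\mathcal S}$.

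Hence $\mathrm{Var}\,Q(m)\le2^{K-n\delta}/N^2$, and $\sum_m\mathbb E|Q(m)-\mathbb EQ(m)|\le2^{(K-n\delta)/2}$. Averaging over $j$ and restoring the discarded mass bounds the expected distance by $\beta_n+2^{(K-n\delta)/2}$. ∎
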